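# The structured diagonal secant method is integrable in the plane: exact rates and divergence under arbitrarily weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the diagonal secant formula of structured L-BFGS behaves, with unit steps and without safeguards, when the Hessian it approximates is not diagonal. On every strictly convex quadratic in two variables, and for every quadratic regularizer, the iteration reduces to the integrable recurrence $u_{k+1}+u_{k-1}=1+\varepsilon/u_k$. For almost every start its root factor exists and is an explicit function of one conserved quantity. If the Hessian of the data term is not diagonal, then linear convergence and exponential divergence both occur on sets of positive measure. For diagonal regularizers we find the exact worst-case factor, which tends to infinity as the coupling tends to zero. Invariant planes give divergent runs in higher dimensions.

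**Mathematics Subject Classification** 65K05 · 90C20 · 90C53 · 37J70

## 1 Introduction

### 1.1 Topic

This paper concerns structured quasi-Newton methods for minimizing $\mathcal J=\mathcal D+\mathcal S$, where $\mathcal D$ is a data term and $\mathcal S$ is a regularizer. The L-BFGS method ROSE of Mannel and Aggrawal [8] uses the seed matrix $D_k+S_k$, with $S_k\approx\nabla^2\mathcal S(x_k)$ and $D_k$ diagonal. Its first formula for $D_k$ is

$$(D_k)_{jj}=\frac{(y_{k-1}-S_ks_{k-1})_j}{(s_{k-1})_j},\tag{1}$$

where $s_{k-1}$ is the last step and $y_{k-1}$ the last gradient difference. Its second formula takes the absolute value of (1). In both cases the entries are projected onto a safeguarding interval, and a line search follows.

If both terms are quadratic and $\nabla^2\mathcal D$ is diagonal, then (1) recovers that Hessian. This leads to finite termination, and the authors expect fast convergence when $\nabla^2\mathcal D$ is nearly diagonal [8, Section 3.3]. We ask: **what does formula (1) do on its own when $\nabla^2\mathcal D$ is not diagonal?**

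In the plane the question has an exact answer. The iteration has a conserved quantity and is solved by elliptic functions. Weak coupling makes typical runs fast, but it also produces a set of positive measure on which the method diverges rapidly.

### 1.2 Related work

For $\mathcal S=0$, formula (1) gives the componentwise secant method. This is the coordinatewise form of Wegstein's method [15] and the basic step of Quickprop [3] and of the multivariate spectral gradient method [4]. The convergence results we know assume a diagonal Hessian or add step size control or bounds on the scaling [4, 8, 10, 14]. The closest recent work is by Li and Yuan [7]. They bound the error that coupling causes in the secant ratios and prove linear convergence for safeguarded updates. We know of no earlier exact rate for the unmodified iteration on a coupled problem.

Much more is known for the scalar analogue, the Barzilai–Borwein method. It converges on all strictly convex quadratics [12]. It is generically r-superlinear in the plane [1, 2], although not in all dimensions [6]. Yang and Yuan [17] showed that its worst root factor is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number. We borrow from [1, 2] the idea of following a ratio of components. A telescoping identity for the logarithmic growth, which we also use, is central to [17].

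The recurrence that we obtain is a McMillan map [9], a special case of the QRT maps [11]. Solving such maps on elliptic curves is classical, and Lemma 3.1 follows the approach of Hone [5]. The best known link between a numerical algorithm and an integrable system is that between the QR algorithm and the Toda lattice [13]. What appears to be new here is the reduction of the secant iteration to a McMillan map, together with its consequences.

### 1.3 Main contributions

Let $a$ be the off-diagonal entry of $\nabla^2\mathcal D$ after $\nabla^2\mathcal J$ has been scaled to unit diagonal.

- We reduce the planar iteration to a scalar integrable recurrence and compute its root factor for almost every start (Theorems 2.3 and 3.3).
- For every $a\neq0$ and every regularizer, convergence and divergence both have positive measure (Theorem 3.4).
- For diagonal regularizers, the essential supremum of the root factor is exactly $(1+\sqrt{1+8a^2})/(2|a|)$ (Theorem 3.5).
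- For diagonal regularizers in every dimension $n\ge2$, a generic Hessian admits runs with root factor larger than $(\kappa+1)/(\kappa-1)$ (Theorem 3.6).
- For ROSE itself, with its safeguards and either formula, we find the leading term of the error reduction under weak coupling in the plane (Corollary 3.7).

### 1.4 Organization and notation

Section 2 contains the reduction, Section 3 the convergence results, and Section 4 two exact examples. Section 5 concludes.

Throughout, $\mathcal D$ and $\mathcal S$ are quadratics on $\mathbb R^n$ with Hessians $A$ and $S$, and $H:=A+S$ is positive definite. We place the minimizer at the origin and write $g_k:=Hx_k$ and $s_k:=x_{k+1}-x_k$. The *root factor* of a run is $\lim_k\|x_k\|^{1/k}$. "Almost every" refers to Lebesgue measure.

## 2 The structured diagonal secant method DS

> **Algorithm DS.** Given $x_0,x_1\in\mathbb R^n$, compute for $k=1,2,\dots$
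> $$x_{k+1}:=x_k-B(s_{k-1})^{-1}g_k,\qquad B(s):=\operatorname{diag}\bigl((As)_j/s_j\bigr)+S.$$

This is ROSE with memory zero, formula (1), unit steps and no projection. Since $B(s)s=Hs$, a BFGS update with the newest pair leaves the seed unchanged, so memory one gives the same iteration. The same identity and the symmetry of $B(s)$ give

$$g_{k+1}=\bigl(H-B(s_{k-1})\bigr)s_k,\qquad s_{k-1}^Tg_{k+1}=0.\tag{2}$$

DS commutes with diagonal changes of variables. It is also unchanged if a diagonal matrix is moved from $S$ to $A$.

### 2.1 The step directions

After scaling, every planar problem with non-diagonal $A$ has the following form.

**Assumption 2.1.** We have $n=2$, $H_{11}=H_{22}=1$ and $a:=A_{12}\neq0$.

Put

$$b:=S_{12},\qquad h:=a+b\in(-1,1),\qquad \delta:=a-b,\qquad \varepsilon:=a\delta .$$

Let $p_k:=s_{k,1}/s_{k,2}$. For fixed $k\ge1$ we write $(p,q,r):=(p_{k-1},p_k,p_{k+1})$ and

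$$L:=1+ap+bq,\qquad L':=1+aq+bp,\qquad U:=1+h(p+q)+pq.$$

Then $B(s_{k-1})=\begin{pmatrix}1+a/p&b\\ b&1+ap\end{pmatrix}$, and therefore

$$g_k=-s_{k,2}\begin{pmatrix}(U-L)/p\\ L\end{pmatrix},\qquad g_{k+1}=a\,s_{k,2}\,(p-q)\begin{pmatrix}1/p\\ -1\end{pmatrix}.\tag{3}$$

By (2) we have $s_{k-1}^TB(s_k)s_{k+1}=0$, that is,

$$(q+a)\,pr+bq\,(p+r)+q\,(1+aq)=0.\tag{4}$$

This relation is preserved when $p$ and $r$ are exchanged, and when all three variables are inverted. Solving it forwards and backwards gives

$$\frac{r}{q}=-\frac{L'}{U-L'},\qquad \frac{p_{k-2}}{p}=-\frac{L}{U-L}.\tag{5}$$

Call $(p_0,p_1)$ *generic* if none of

$$p,\quad q,\quad p-q,\quad L,\quad L',\quad U,\quad U-L,\quad U-L',\quad \det B(s_{k-1})$$

vanishes along its orbit under (4).

**Lemma 2.2.** *Let Assumption 2.1 hold. Then:*

1) *Almost every $(p_0,p_1)$ is generic. For such data DS is well-defined and does not terminate.*
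2) *Under $(x_0,x_1)\mapsto(p_0,p_1)$, preimages of null sets are null. The preimage of a non-empty open set contains a non-empty open cone.*

*Proof.* 1) For fixed $q$, relation (4) defines a Möbius map $p\mapsto r$. Its determinant is, up to sign, $q^2\bigl(1+a^2-b^2+a(q+1/q)\bigr)\not\equiv0$. Hence $(p,q)\mapsto(q,r)$ is birational, and the non-generic data lie on countably many algebraic curves. For generic data, (2), (3) and (5) show inductively that $g_{k+1}\neq0$ and that both components of $s_{k+1}$ are nonzero.

2) The pair $(s_0,g_1)$ is a linear coordinate system for $(x_0,x_1)$. For almost every $s_0$, the map $g_1\mapsto s_1=-B(s_0)^{-1}g_1$ is a linear isomorphism. The claims follow from Fubini's theorem, continuity and homogeneity. ∎

### 2.2 Reduction to a scalar recurrence

Consider the recurrence

$$u_{k+1}+u_{k-1}=1+\frac{\varepsilon}{u_k}.\tag{6}$$

It gives $\varepsilon-u_ku_{k+1}=-u_k(1-u_{k-1})$, so

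$$K:=(1-u_k)(1-u_{k+1})(\varepsilon-u_ku_{k+1})=-u_k(1-u_{k-1})(1-u_k)(1-u_{k+1}).\tag{7}$$

The last expression is symmetric in $u_{k-1}$ and $u_{k+1}$. Thus $K$ does not depend on $k$.

To connect (6) with DS, define the symmetric functions

$$\mu(p,q):=\frac{LL'}{U},\qquad \hat\mu(p,q):=\mu(1/p,1/q)=\frac{(U-L)(U-L')}{pq\,U}.$$

Let $\mu_k,\hat\mu_k$ be their values at $(p_{k-1},p_k)$. Set

$$(u_k,v_k):=\begin{cases}(\mu_k,\hat\mu_k),&k\text{ odd},\\ (\hat\mu_k,\mu_k),&k\text{ even},\end{cases}\qquad w_k:=g_{k,1}\,g_{k,2}\,\frac{(p_{k-1}-p_k)^2}{p_{k-1}p_k}.$$

**Theorem 2.3.** *Let Assumption 2.1 hold and let $(p_0,p_1)$ be generic. Then:*

1) *Both $(u_k)$ and $(v_k)$ solve (6).*
2) *They have the same value of $K$, which is a rational function of $(p_0,p_1)$.*
3) *For all $k\ge1$ we have $w_{k+1}=\dfrac{a^2}{u_kv_k}\,w_k$.*

*Proof.* 1) By (5), $L'/U=r/(r-q)$. Together with the symmetry $p\leftrightarrow r$ this gives

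$$\mu_k=\frac{r\,(1+ap+bq)}{r-q},\qquad \mu_{k+1}=\frac{p\,(1+ar+bq)}{p-q}.\tag{8}$$

Add the first formula at index $k-1$ to the second. Using (5) and $L-L'=\delta(p-q)$, we obtain

$$\mu_{k+1}+\mu_{k-1}=1+\frac{a\,pq}{p-q}\Bigl(\frac rq-\frac{p_{k-2}}p\Bigr)=1+\frac{a\,pq}{p-q}\cdot\frac{U(L-L')}{(U-L)(U-L')}=1+\frac{\varepsilon}{\hat\mu_k}.$$

Inverting all $p_j$ exchanges $\mu$ and $\hat\mu$, and 1) follows.

2) From $L+L'=U+1-pq$ we get $1-\mu=pq\,(1-\hat\mu)$. From (5) we get $p_{k-2}\,r=\mu_k/\hat\mu_k$. These identities give

$$\hat\mu_k(1-\mu_{k-1})(1-\hat\mu_k)(1-\mu_{k+1})=\mu_k(1-\hat\mu_{k-1})(1-\mu_k)(1-\hat\mu_{k+1}),$$

which is the claim by (7).

3) By (3) and (5),

$$\frac{g_{k+1,1}\,g_{k+1,2}}{g_{k,1}\,g_{k,2}}=-\frac{a^2(p-q)^2}{L(U-L)},\qquad \frac{(q-r)^2}{qr}=-\frac{U^2}{L'(U-L')}.$$

Hence $w_{k+1}/w_k=a^2/(\mu_k\hat\mu_k)$. ∎

The reduction is non-degenerate in the following sense.

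**Lemma 2.4.** *Let Assumption 2.1 hold. The components of the rational map $\Xi:(p,q)\mapsto(\mu_k,\hat\mu_{k+1})$ are algebraically independent. Moreover, $K\to+\infty$ at all but finitely many points of the line $p=q$.*

*Proof.* On this line, $\mu=(1+hq)^2/(1+2hq+q^2)$. This function is non-constant and lies in $(0,1)$ with finitely many exceptions. Inverting the variables in (8) gives

$$\hat\mu_{k+1}=\frac{q}{q-p}\Bigl(1+\frac ar+\frac bq\Bigr).\tag{9}$$

For $p=q$ we have $r=-(1+hq)/(q+h)$, so the bracket equals

$$\frac{bq^2+(1-h\delta)q+b}{q(1+hq)}\not\equiv0 .$$

Thus $\hat\mu_{k+1}$ has a pole along the line. In a polynomial relation between $\mu_k$ and $\hat\mu_{k+1}$, the leading coefficient with respect to $\hat\mu_{k+1}$ would have to vanish at infinitely many values of $\mu_k$, which is impossible. Finally, $K\sim\mu_k(1-\mu_k)\hat\mu_{k+1}^2$ near the line. ∎

## 3 Convergence results

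### 3.1 Rate of convergence of Algorithm DS

Define

$$\Delta_K(u):=(u-1)\bigl[(u-1)(u-\varepsilon)^2-4Ku\bigr].$$

We call $K\in\mathbb R$ *regular* if $\Delta_K$ has four distinct complex roots. This fails only if $K=0$ or if $4K$ is a critical value of

$$\chi(u):=\frac{(u-1)(u-\varepsilon)^2}{u},\qquad\text{where}\quad \chi'(u)=\frac{(u-\varepsilon)(2u^2-u-\varepsilon)}{u^2}.$$

So all but finitely many $K$ are regular. For these we set

$$m(K):=\frac{\int_{\{\Delta_K>0\}}\log|u|\;\Delta_K(u)^{-1/2}\,du}{\int_{\{\Delta_K>0\}}\Delta_K(u)^{-1/2}\,du},\qquad \rho(K):=|a|\,e^{-m(K)}.\tag{10}$$

We use the standard properties of the Weierstrass functions $\wp$ and $\sigma$ [16, Chapter XX].

**Lemma 3.1.** *Let $K$ be regular. There are a lattice $\Gamma=\overline\Gamma$, a point $\zeta$ in the compact group $G:=\{z\in\mathbb C/\Gamma:\bar z=z\}$, and an even elliptic function $f$ of order two such that:*

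1) *$f(0)=1$, $f(\bar z)=\overline{f(z)}$ and $(f')^2=\Delta_K(f)$.*
2) *Every real solution of (6) with invariant $K$ has the form $u_k=f(z_0+k\zeta)$ with $z_0\in G$.*
3) *There is a function $\phi$ on $\mathbb C/\Gamma$, continuous apart from finitely many logarithmic singularities, with*
$$\log|f(z)|=m(K)+\phi(z+\zeta)-\phi(z).\tag{11}$$

*Proof.* Put $\nu_k:=1/(1-u_k)$ and $\gamma:=1-\varepsilon$. Then (6) and (7) give

$$\nu_k+\nu_{k+1}=1+\gamma\nu_k\nu_{k+1}+K\nu_k^2\nu_{k+1}^2,\qquad K\nu_k^2(\nu_{k-1}+\nu_{k+1})=1-\gamma\nu_k.\tag{12}$$

The cubic

$$\eta^2=(1-\gamma\nu)^2+4K\nu^2(\nu-1)=\nu^4\Delta_K(1-1/\nu)$$

is smooth and contains $P:=(0,1)$. The line $\eta=1+t\nu$ meets it in $P$ and in the two points with

$$4K\nu^2+(\gamma^2-t^2-4K)\nu-2(\gamma+t)=0.$$

For $t=t_k:=-\gamma-2K\nu_k\nu_{k+1}$, the first identity in (12) shows that these roots are $\nu_k$ and $\nu_{k+1}$. The second identity says $1+t_{k-1}\nu_k=-(1+t_k\nu_k)$. Hence the points $\Pi_k:=(\nu_k,1+t_k\nu_k)$ satisfy $\Pi_{k+1}=\Pi_k+P$ in the group law. The tangent at $P$ has $t=-\gamma$, which shows that $\nu=1$ at $\pm2P$.

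Uniformize the cubic by $K\nu(z)=\wp(z)-\wp(\zeta)$ and $\eta=\nu'(z)$, where $\zeta$ corresponds to $P$. The real points correspond to $G$, and $f:=1-1/\nu$ satisfies 1) and 2).

The zeros of $f$ are $\pm2\zeta$ and its poles are $\pm\zeta$. Therefore

$$f(z)=c\,\frac{\Phi(z+\zeta)}{\Phi(z)},\qquad \Phi(z):=\frac{\sigma(z+\zeta)}{\sigma(z-2\zeta)},$$

with a constant $c\neq0$. Translation by a period changes $\log|\Phi|$ by a constant. Subtracting a suitable real-linear function of $z$ thus gives a $\Gamma$-periodic function $\phi$, and (11) holds with some constant in place of $m(K)$.

To identify the constant, average over $G$. The terms with $\phi$ cancel. The map $f$ covers $\{\Delta_K>0\}$ twice, and the Haar measure is $|dz|=|du|/\sqrt{\Delta_K(u)}$. The constant is therefore $m(K)$. ∎

**Lemma 3.2.** *Let $R\not\equiv0$ be a rational function of two variables. For almost every $(u_1,u_2)\in\mathbb R^2$, the solution of (6) exists and satisfies*

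$$\frac1k\sum_{j=1}^k\log|u_j|\to m(K),\qquad \log|R(u_k,u_{k+1})|=o(k).$$

*Proof.* The solution exists outside countably many curves. If $\psi\in L^1(G)$, then $\psi(z_0+k\zeta)=o(k)$ for almost every $z_0\in G$, by translation invariance and the Borel–Cantelli lemma.

Apply this to $\phi$ and sum (11) to get the first claim. For the second, apply it to $\log|R(f(z),f(z+\zeta))|$. For all but finitely many $K$ this is the logarithm of the modulus of a nonzero elliptic function, so it is integrable on $G$.

The exceptional set is Borel and meets almost every level curve of $K$ in a set of length zero. It is null by Fubini's theorem, applied in local coordinates one of which is $K$. ∎

**Theorem 3.3.** *Let Assumption 2.1 hold. For almost every $(x_0,x_1)$, DS is well-defined and*

$$\lim_{k\to\infty}\|x_k\|^{1/k}=\rho(K)\in(0,\infty),$$

*where $K$ is the conserved quantity of Theorem 2.3. In particular, r-superlinear convergence occurs only on a null set.*

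*Proof.* We have $(u_1,u_2)=\Xi(p_0,p_1)$ and $(v_1,v_2)=\Xi(1/p_0,1/p_1)$. By Lemma 2.4 the Jacobian of $\Xi$ does not vanish identically, so preimages of null sets under $\Xi$ are null. In view of Lemma 2.2, Lemma 3.2 applies to both sequences for almost every start. Theorem 2.3 then gives

$$\log|w_k|=2k\bigl(\log|a|-m(K)\bigr)+o(k).$$

By (3), $w_k/\|x_k\|^2=R(p_{k-1},p_k)$ for a fixed rational function $R\not\equiv0$. By Lemma 2.4, both $R$ and $1/R$ satisfy monic polynomial equations whose coefficients are rational functions of $\Xi$. Cauchy's root bound yields

$$\max\{|R|,1/|R|\}\le1+\sum_i|R_i\circ\Xi|$$

with finitely many nonzero rational functions $R_i$. This holds outside finitely many curves, which almost every orbit avoids.

Since $\Xi(p_{k-1},p_k)$ equals $(u_k,u_{k+1})$ or $(v_k,v_{k+1})$, Lemma 3.2 shows that $\log|R(p_{k-1},p_k)|=o(k)$. The claim follows. ∎

### 3.2 Divergence of Algorithm DS

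The constant solutions of (6) are given by the roots of $2u^2-u-\varepsilon$. This polynomial takes the values $a(h-1)$ at $u=a$ and $a(h+1)$ at $u=-a$, which have opposite signs. Its roots are therefore real, and

$$u_\pm:=\frac{1\pm\sqrt{1+8\varepsilon}}4\qquad\text{satisfy}\qquad |u_-|<|a|<u_+ .$$

Consequently,

$$\rho_*:=\frac{|a|}{|u_-|}=\frac{1+\sqrt{1+8a(a-b)}}{2|a-b|}\in(1,\infty].$$

**Theorem 3.4.** *Let Assumption 2.1 hold and let $0<\lambda<\rho_*$. Then:*

1) *The root factor is smaller than $\lambda$ almost everywhere on a non-empty open cone of pairs $(x_0,x_1)$.*
2) *It is larger than $\lambda$ almost everywhere on another such cone.*

*In particular, every neighborhood of the minimizer contains a set of starting pairs of positive measure from which DS diverges exponentially.*

*Proof.* By Lemma 2.2 and Theorem 3.3 it suffices to find suitable open sets of $(p_0,p_1)$.

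1) As $K\to+\infty$, the roots of $\Delta_K$ other than $1$ satisfy $e_1\sim-2\sqrt K$, $e_2\to0$ and $e_3\sim2\sqrt K$. So $G$ has two components of equal measure. On one of them $|f|\ge\sqrt K$. The other is mapped onto $[e_2,1]$, where $\Delta_K$ is uniformly comparable to $K(u-e_2)(1-u)$, so the mean of $\log|f|$ stays bounded. Hence $\rho(K)=O(K^{-1/4})$, and Lemma 2.4 provides the open set.

2) *Case $a\neq b$.* Here $0\neq u_-<1/4$. The constant solution $u_-$ has the invariant $K_*:=-u_-(1-u_-)^3$, and

$$\Delta_{K_*}(u)=(u-1)(u-u_-)^2(u-e_*),\qquad e_*:=(1-2u_-)^2 .$$

We have $e_*>1/4$ and $e_*\neq1$. In particular, $\Delta_{K_*}>0$ on both sides of $u_-$.

Let $K\to K_*$ through regular values. By Fatou's lemma, the mass of $\Delta_K^{-1/2}du$ in any neighborhood of $u_-$ tends to infinity. Outside that neighborhood both integrals in (10) stay bounded, because the remaining roots stay simple. Thus $m(K)\to\log|u_-|$, that is, $\rho(K)\to\rho_*$.

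It remains to find a point at which $K(p_0,p_1)$ is continuous with value $K_*$. The number $t:=-2u_+/a$ satisfies $|t|>2$ and $at^2+t=2\delta$. Choose a real $p$ with $p+1/p=t$. Then $(p,1/p,p)$ solves (4), and at $(p,q)=(p,1/p)$ we compute

$$U=2+ht=\frac{\delta(4-t^2)}t\neq0,\qquad LL'=1+at+\delta h=\frac{\delta U}{t}.$$

Hence $\mu=\hat\mu=\delta/t=u_-\neq0$, which also shows $U-L'\neq0$. No denominator in the definition of $K$ vanishes at this point, and $K=K_*$ there.

*Case $a=b$.* Now $\varepsilon=0$, so $u_{k+2}=1-u_k$. By (7), any four consecutive terms have product $-K$. Therefore

$$\rho(K)=|a|\,|K|^{-1/4},$$

and it suffices to find a point where $K$ is continuous and zero.

We have $1-\mu=(pq-a^2(p+q)^2)/U$. As $0<2|a|<1$, the numerator vanishes on a real line through the origin that is neither an axis nor the line $p=q$. At small nonzero points of this line, $U$ and $L'$ are nonzero. So $\hat\mu_{k+1}$ is continuous there by (5) and (9), and $K=0$. ∎

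### 3.3 The worst-case rate for diagonal regularizers

If $S$ is diagonal, the constant $\rho_*$ in Theorem 3.4 is sharp.

**Theorem 3.5.** *Let Assumption 2.1 hold with $b=0$. Then:*

1) *The conserved quantity is*
$$K=\frac{(1-a^2)^3\,p_0^2\,p_1^2}{(p_0-p_1)^2\,\bigl(1+a(p_0+p_1)+p_0p_1\bigr)^2}.$$
2) *We have $\rho(K)<\rho_*$ for all regular $K>0$. The essential supremum of the root factor is therefore*
$$\rho_*=\frac{1+\sqrt{1+8a^2}}{2|a|}>\max\Bigl\{2,\frac1{|a|}\Bigr\}.$$
3) *Let the first step be $x_1=x_0-g_0/\tau$ and let $\lambda<\rho_*$. For almost every $x_0$, the root factor exceeds $\lambda$ for a set of $\tau>0$ of positive measure.*

*Proof.* 1) We have $\hat\mu_k=(p+a)(q+a)/U$ and $1-\hat\mu_k=(1-a^2)/U$. By (4) and (8),

$$1-\mu_{k+1}=\frac{(1-a^2)q^2}{(q+a)(q-p)},\qquad 1-\mu_{k-1}=\frac{(1-a^2)p^2}{(p+a)(p-q)}.$$

Insert these expressions into (7).

2) We move the average in (10) into the complex plane, to a curve on which $|u|$ is bounded below.

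*The roots.* Here $\varepsilon=a^2\in(0,1)$ and $\beta:=-u_-\in(0,1/2)$. The roots of $\Delta_K$ other than $1$ solve $\chi(u)=4K$ and satisfy

$$e_1+e_2+e_3=1+2\varepsilon,\qquad e_1e_2e_3=\varepsilon^2 .$$

The function $\chi$ is non-positive on $(0,1]$ and increases from $0$ to $\infty$ on $[1,\infty)$. On the negative axis its only critical point is the minimum $\chi(-\beta)=4K_*$. So there is one root $e_3>1$, which increases with $K$ and equals $e_*$ at $K_*$. The roots $e_1,e_2$ are non-real for $K<K_*$ and negative for $K>K_*$.

*The curve.* Let $2\omega$ be the smallest period of $f$ on the positive imaginary axis. On the segment $[0,\omega]$ the function $f$ is real and $\Delta_K(f)\le0$, so it runs from $1$ to $e_3$. Translation by a half-period induces a Möbius involution $M$ with $f(z+\omega)=M(f(z))$. Here $M$ is real, and it exchanges $1\leftrightarrow e_3$ and $e_1\leftrightarrow e_2$.

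On the line $\ell:=\omega/2+\mathbb R$ we have $\bar z=z-\omega$. Hence $f(\ell)$ lies in $C:=\{u:\bar u=M(u)\}$, a circle or line that is symmetric about the real axis. It meets that axis in the fixed points of $M$, namely $c_+:=f(\omega/2)\in(1,e_3)$ and a second point $c_-$. The modulus $|u|$ is monotone along each half of $C$.

The coset $\omega/2+G$ is $\ell$ or $\ell\cup(-\ell)$, and it is invariant under translation by $\zeta$. Averaging (11) over it gives

$$m(K)\ge\min_\ell\log|f|.$$

It remains to show that $|f|>\beta$ on $\ell$.

*Case $K<K_*$.* The points $e_1$ and $e_2=\bar e_1$ lie on $C$. Their only preimages are half-periods, about which $f$ is even. The path $f|_\ell$ therefore turns back at these points and stays on the arc between them that contains $c_+$. On this arc $|u|\ge\min\{c_+,|e_1|\}$, and

$$|e_1|^2=\varepsilon^2/e_3>\varepsilon^2/e_*=\beta^2.$$

*Case $K>K_*$.* Put $\Sigma:=-(e_1+e_2)=e_3-1-2\varepsilon$ and $Q:=e_1e_2=\varepsilon^2/e_3$. The fixed points of $M$ are harmonic conjugates with respect to $e_1,e_2$. Using $\Sigma^2\ge4Q$ and $c_+>1$, we get

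$$-c_-=\frac{\Sigma c_++2Q}{2c_++\Sigma}\ge\frac{\Sigma+2Q}{2+\Sigma}.$$

The last quotient exceeds $\beta$ if and only if $(1-\beta)\Sigma+2Q>2\beta$. At $e_3=e_*$ the two sides are equal. For $e_3\ge e_*$, the derivative of the left side with respect to $e_3$ is

$$1-\beta-2\varepsilon^2/e_3^2\ge1-\beta-2\beta^2>0 .$$

Thus $|c_-|>\beta$, and $|u|>\beta$ on all of $C$. Together with Theorem 3.4, this proves 2).

3) The numbers $p_0$ and $d_j:=(Hs_0)_j/s_{0,j}$ do not depend on $\tau$, and

$$p_1=p_0\,\frac{1-\tau/d_1}{1-\tau/d_2}.$$

For almost every $x_0$, the $d_j$ are distinct and nonzero. At least one is positive, because $s_0^THs_0>0$. By 1), $K\to\infty$ as $\tau\to0$, and $K\to0$ as $\tau$ increases to the smallest positive $d_j$. So $K$ is arbitrarily close to $K_*$ on some interval of $\tau$. Preimages of null sets under $(x_0,\tau)\mapsto(p_0,p_1)$ are null, and the exceptional set in Theorem 3.3 depends only on $(p_0,p_1)$. The claim follows. ∎

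### 3.4 Divergence in higher dimensions

**Theorem 3.6.** *Let $n\ge2$.*

1) *Suppose that $S$ is diagonal and that the first columns of $H$ and $H^{-1}$ have no zero entry. Then DS has well-defined runs with root factor larger than $(\kappa+1)/(\kappa-1)$, where $\kappa$ is the condition number of $H$.*
2) *Suppose that $n$ is even, that $A\succ0$ and $S\succeq0$ are circulant, and that $A_{ij}\neq0$ for some odd $i-j$. Then DS has well-defined runs with root factor larger than $1$.*

*Proof.* Let $V\in\mathbb R^{n\times2}$ have rank two and exactly one nonzero entry in each row. Suppose that

$$AV=\Lambda V\hat A,\qquad SV=\Lambda V\hat S$$

for an invertible diagonal matrix $\Lambda$ and a planar problem $(\hat A,\hat S)$. If $V_{ij}\neq0$, then

$$\frac{(AV\hat s)_i}{(V\hat s)_i}=\Lambda_{ii}\,\frac{(\hat A\hat s)_j}{\hat s_j}.$$

Hence $B(V\hat s)V=\Lambda V\hat B(\hat s)$. A planar run $(\hat x_k)$ therefore lifts to the run $(V\hat x_k)$ whenever all $B(V\hat s_k)$ are invertible.

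1) We may take $S=0$. Write $H=\begin{pmatrix}H_{11}&c^T\\ c&H'\end{pmatrix}$ and define $a\in(0,1)$ by

$$a^2:=\frac{c^TH'^{-1}c}{H_{11}}=1-\frac1{H_{11}(H^{-1})_{11}}.$$

For $V:=\begin{pmatrix}1&0\\ 0&H'^{-1}c/a\end{pmatrix}$ we have

$$HV=\begin{pmatrix}H_{11}&0\\ 0&c/a\end{pmatrix}\begin{pmatrix}1&a\\ a&1\end{pmatrix}.$$

By assumption, $c$ and $H'^{-1}c$ have no zero entry, so $\Lambda$ exists. The matrices $B(V\hat s_k)$ are diagonal with nonzero entries. Kantorovich's inequality $H_{11}(H^{-1})_{11}\le(\kappa+1)^2/(4\kappa)$ gives $a\le(\kappa-1)/(\kappa+1)$. Now apply Theorem 3.5.

2) Let $\xi\in(2\pi/n)\mathbb Z$ and choose $\varphi$ so that $y_j:=\cos(j\xi+\varphi)$ never vanishes. Both $y$ and $((-1)^jy_j)_j$ are eigenvectors of $A$ and of $S$. By the assumption on $A$, we can choose $\xi$ so that the two eigenvalues $\alpha,\alpha'$ of $A$ differ.

Let the columns of $V$ be the restrictions of $y$ to the even and to the odd indices. Then $\Lambda$ is the identity,

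$$\hat A=\frac12\begin{pmatrix}\alpha+\alpha'&\alpha-\alpha'\\ \alpha-\alpha'&\alpha+\alpha'\end{pmatrix},$$

and $\hat S$ has the analogous form. The rational function $p\mapsto\det B(V(p,1)^T)$ equals $\det(\alpha I+S)>0$ at $p=1$, so it has finitely many zeros. Hence almost every planar run lifts, and Theorem 3.4 applies. ∎

**Remark.** Part 1) covers an open dense set of Hessians, and its lower bound is the reciprocal of the worst Barzilai–Borwein factor from [17]. Part 2) includes periodic deconvolution with a translation-invariant regularizer. For $n>2$ the starts constructed here form a null set, and we do not claim divergence with positive probability.

### 3.5 Algorithm ROSE under weak coupling

The safeguarding interval of ROSE contains a fixed interval $[c_0,C_0]\subset[0,\infty]$ whenever $s_k^TAs_k>0$. Under weak coupling the safeguards stay inactive for any prescribed number of steps, so Theorem 2.3 also describes ROSE.

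**Corollary 3.7.** *Let Assumption 2.1 hold. Fix $S\succeq0$ and the diagonal $A_0$ of $A$, with entries in $(c_0,C_0)$, and let $a\to0$. Run ROSE from consecutive iterates $x_0,x_1$ with memory zero, tolerance zero, $S_k=S$, either diagonal formula, and Armijo backtracking with parameter below $1/2$. Then for almost every $(x_0,x_1)$ and every fixed $k\ge1$,*

$$\|x_{k+4}\|=\frac{a^4}{|K_0|}\bigl(1+O(a)\bigr)\|x_k\|,$$

*where $K_0\neq0$ is the value of $K$ at $a=0$.*

*Proof.* For $a=0$, relation (4) becomes $pr+b(p+r)+1=0$. This defines an involution $p\mapsto r$, so $p_{k+4}=p_k$. For almost every start this limiting orbit is generic. Since $1-\mu=(1-b^2)pq/U$, formula (7) gives $K_0\neq0$. Each $p_k,u_k,v_k$ is then smooth in $a$ near zero.

Along any fixed number of DS steps, the diagonal (1) is therefore $A_0+O(a)$, and $B(s_{k-1})=H+O(a)$. Neither the absolute value nor the projection changes the diagonal. Moreover,

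$$\mathcal J(x_k+s_k)-\mathcal J(x_k)=\bigl(\tfrac12+O(a)\bigr)g_k^Ts_k,$$

so the unit step is accepted. Hence ROSE agrees with DS on these steps.

As in the proof of Theorem 3.4, four consecutive terms of $(u_k)$ or $(v_k)$ have product $-K_0+O(a)$. Thus $w_{k+4}/w_k=a^8K_0^{-2}(1+O(a))$. Finally, $w_k/\|x_k\|^2$ is a smooth nonzero function of $(a,p_{k-1},p_k)$, and $p_{k+4}=p_k+O(a)$. ∎

## 4 Examples

### 4.1 A divergent run

Let

$$A=\begin{pmatrix}17&10\\ 10&17\end{pmatrix},\qquad S=0,\qquad x_0=\begin{pmatrix}2\\ -16\end{pmatrix},\qquad x_1=\begin{pmatrix}-40\\ 5\end{pmatrix}.$$

The seed alternates between $\operatorname{diag}(12,-3)$ and $\operatorname{diag}(-3,12)$, and $x_{k+2}=\frac{25}4x_k$. Here $a=10/17$ and $u_k=v_k=-4/17$, so this run attains $\rho_*=5/2$. By the proof of Theorem 3.4, almost all nearby starts diverge too. The safeguards of ROSE would replace the negative entry, so there is no conflict with the convergence theorems of [8].

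### 4.2 A structured run

Let $a=1/2$, $b=1/4$ and $(p_0,p_1)=(1,2)$. Then $p_2=-3/2$, $p_3=-9/19$, and

$$(u_1,u_2,u_3)=\Bigl(\frac67,\frac{19}{12},\frac{59}{266}\Bigr),\qquad (v_1,v_2,v_3)=\Bigl(\frac{13}{14},-\frac34,-\frac2{21}\Bigr).$$

Both triples satisfy (6) with $\varepsilon=1/8$, and both give $K=23/224$.

## 5 Conclusions

On planar quadratics the structured diagonal secant method is integrable. Its first two steps fix a conserved quantity, which determines the root factor almost surely through (10). Any nonzero coupling in the data term rules out superlinear convergence almost everywhere and causes divergence on a set of positive measure. No bound on the condition number or on the distance to the minimizer can therefore replace the safeguards.

It remains open whether the divergent starts have positive measure for generic Hessians in dimension $n\ge3$. We have also not determined the long-run behavior of the absolute value formula, or of memory lengths above one.
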